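# Robust Contextual Bandits under Probabilistic Unbounded Adversarial Attack: Optimal Regret and Its Computational Price

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear contextual bandits with $K$ arms in dimension $d$, where each observed reward is replaced by an arbitrary value with probability $\rho$. The best known efficient guarantee is a loss of about $\sqrt K\rho$ per round, and the same factor $\sqrt K$ appears under model misspecification. We determine how much of this factor is necessary.

Statistically, none of it is. Under Gaussian noise, the loss per round can be brought down to $2\Phi^{-1}\big(\frac1{2(1-\rho)}\big)$, and this constant is sharp. Computationally, the factor $\sqrt K$ can be broken. For every odd $k\ge3$, a median-based algorithm with $d^{O(k)}\mathrm{poly}(K)$ operations per round has regret $O(K^{1/k}\rho T)+d^{O(k)}\sqrt{KT}$, up to logarithmic factors in the running time and the second term. Thus every fixed power of $K$ is attainable in polynomial time, and the sharp constant is approached in quasi-polynomial time. Finally, a reduction from learning parity with noise shows that this trade-off is optimal up to a factor $\log\log d$ in the exponent, unless the best known algorithm for that problem can be improved.

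## 1 Introduction

Guan et al. (2020) showed that a stochastic bandit can be defended against an adversary who attacks each round with constant probability $\rho$ and may then report any value. The attack probability that their algorithms tolerate does not depend on the number of arms. In recommendation and advertising, however, arms are described by features that change every round, and no arm need appear twice. The main known guarantees are as follows.

- *Multi-armed bandits under probabilistic attack.* For unit-variance Gaussian rewards, two arms can be made indistinguishable exactly when their gap is at most $2\varepsilon_\rho$, where $\varepsilon_\rho=\Phi^{-1}\big(\frac1{2(1-\rho)}\big)$. Above this gap the regret is logarithmic (Agrawal et al. 2024).
- *Linear contextual bandits under probabilistic attack.* Chen et al. (2021) gave a polynomial-time algorithm for adversarial contexts. Its loss per round is of order $\sqrt K\rho$, up to a factor logarithmic in $1/\rho$.
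- *Misspecified linear contextual bandits.* If the mean rewards are within $\zeta$ of a linear function, efficient algorithms lose $O(\sqrt K\zeta)$ or $O(\sqrt d\,\zeta)$ per round (Foster and Rakhlin 2020; Foster et al. 2020).
- *Budgeted attacks.* A total corruption $C$ costs $\tilde O(dC)$ (He et al. 2022). This is $d\rho$ per round even if the attack values are bounded.

Each contextual guarantee multiplies the perturbation by at least $\sqrt{\min\{K,d\}}$. We call this multiplier the *amplification*. For means of order one, it makes the guarantees vacuous once $\rho$ exceeds $1/\sqrt{\min\{K,d\}}$. This paper asks whether robustness to a constant attack probability survives the introduction of contexts. It does statistically, but under a standard hardness assumption it does not in polynomial time.

### 1.1 Our Contributions

- **The statistical optimum.** An inefficient algorithm, med-MW, has regret $2\varepsilon_\rho T+\tilde O(\sqrt{dKT})$ for every $\rho<1/2$. No smaller coefficient of $T$ is valid for all $K$ and $d$. When all gaps exceed $2\varepsilon_\rho$ by a constant, the linear term disappears (Theorem 1 and Corollary 1).
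- **Breaking the $\sqrt K$ barrier.** An algorithm med-Poly has amplification $O(K^{1/k})$ at cost $d^{O(k)}$ in time and horizon (Theorem 2). To our knowledge, this is the first polynomial-time guarantee below $\sqrt{\min\{K,d\}}$, under either attack or misspecification.
- **A nearly matching computational lower bound.** Amplification $A$ costs med-Poly time $d^{O(\log K/\log A)}$. Any algorithm with amplification $A$ solves learning parity with noise (LPN) in dimension $\Omega(\log d\log K/\log A)$. Hardness also holds for every small constant $\rho$ (Theorem 3).

### 1.2 Related Works

**Bandits under attack.** The attack is a sequential form of the contamination model of Huber (1964). Kapoor et al. (2019) and Altschuler et al. (2019) are early studies for bandits. Recent work on linear bandits, such as Tani and Futami (2026) and Di and Gu (2026), measures the attack by a budget.

**Amplification.** With exponentially many arms, amplification of order nearly $\sqrt d$ is statistically necessary at polynomial horizons (Du et al. 2020; Lattimore et al. 2020). With few arms and bounded rewards, the inefficient EXP4 algorithm avoids it (Auer et al. 2002). Amortila et al. (2024) avoid it in regression by ignoring small disagreements, without a polynomial-time implementation. Our first algorithm borrows that idea.

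**Techniques.** Both algorithms use inverse gap weighting (Abe and Long 1999; Foster and Rakhlin 2020). They forecast by finding a root, as in defensive forecasting (Vovk et al. 2005; see Perdomo and Recht 2025 for quantiles). The second algorithm also uses levels as in Auer (2002), weights as in He et al. (2022), and the elliptical potential argument (Abbasi-Yadkori et al. 2011).

Polynomial lifting of a hard instance appears in lower bounds for halfspaces (Daniely 2016; Diakonikolas et al. 2022). Bangachev et al. (2025) reduce dense parity problems to sparse ones. We use the secret sharing scheme of Shamir (1979) for a similar purpose.

## 2 Problem Formulation

At round $t=1,\dots,T$, the player sees contexts $x_{1,t},\dots,x_{K,t}$ in the unit ball of $\mathbb R^d$, where $K,d\ge2$. The contexts may depend arbitrarily on the history. Arm $i$ has value $\mu_{i,t}=\langle\theta,x_{i,t}\rangle$ for an unknown $\theta$. We assume $\|\theta\|\le B$ and $|\mu_{i,t}|\le R$, where $1\le R\le B$.

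The player pulls an arm $I_t$, whose clean reward is $\tilde X_t=\mu_{I_t,t}+\xi_t$. It observes
$$X_t=\begin{cases}\tilde X_t+\eta_t&\text{with probability }\rho,\\ \tilde X_t&\text{with probability }1-\rho.\end{cases}$$
The attack coin is independent of the history, the pulled arm and the noise. The attack value $\eta_t$ is unbounded and may depend on all of them. The pseudo-regret is
$$\bar R_T=\mathbb E\sum_{t=1}^Tr_t,\qquad r_t=\max_i\mu_{i,t}-\mu_{I_t,t}.$$

Let $\mathcal H_t$ be the history up to and including the choice of $I_t$. Our upper bounds need only the following quantitative form of the statement that the median of $X_t$ is within $\varepsilon$ of $\mu_{I_t,t}$.

**Assumption 1.** There are known $\varepsilon\ge0$ and $\gamma\in(0,1]$ such that, for every $t$ and $u\in[-R,R]$, with $e=\mu_{I_t,t}-u$,
$$\operatorname{sgn}(e)\,\mathbb E[\operatorname{sgn}(X_t-u)\mid\mathcal H_t]\ge\begin{cases}\gamma\min\{|e|-\varepsilon,1\}&\text{if }|e|\ge\varepsilon,\\-\varepsilon/\gamma&\text{if }|e|<\varepsilon.\end{cases}$$

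*Gaussian noise.* Let the $\xi_t$ be independent $\mathcal N(0,1)$ variables and $\rho<1/2$. The left side is at least $2(1-\rho)\Phi(|e|)-1$. This expression vanishes at $|e|=\varepsilon_\rho$ and is always at least $-\rho\ge-\varepsilon_\rho$. So Assumption 1 holds with $\varepsilon=\varepsilon_\rho$ and $\gamma=\varphi(\varepsilon_\rho+1)$. For $\rho\le1/4$ we have $\varepsilon_\rho\le2\rho$ and $\gamma\ge\varphi(3/2)$. The same computation covers any symmetric noise with a positive continuous density, such as Cauchy noise.

*Misspecification.* Let $R=1$, and let the clean rewards lie in $[-1,1]$ with conditional mean within $\zeta$ of $\mu_{I_t,t}$. The player adds an independent uniform variable on $[-2,2]$ to each observation. The left side is then at least $(1-\rho)(|e|-\zeta)/2-\rho$. So Assumption 1 holds with $\varepsilon=\zeta+2\rho/(1-\rho)$ and $\gamma=(1-\rho)/2$. Measuring regret by the true means adds at most $2\zeta T$.

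**Notations:** $\Phi$ and $\varphi$ are the standard Gaussian distribution function and density. We write $z_+=\max\{z,0\}$, $\operatorname{sgn}(0)=0$ and $\|v\|_\Sigma^2=v^\top\Sigma v$. Logarithms are natural unless a base is shown.

## 3 Median-based Multiplicative Weights

### 3.1 Algorithm Overview

Both of our algorithms compute a forecast $u_{i,t}\in[-R,R]$ for every arm. Let $g_{i,t}=\max_ju_{j,t}-u_{i,t}$, and fix one arm with the largest forecast. Given a parameter $W>0$, every other arm $i$ is pulled with probability
$$p_{i,t}=\frac{W}{K(W+g_{i,t})},\tag{1}$$
and the fixed arm receives the remaining probability.

Since contexts need not repeat, there is no sample from which to take a median. Instead, the player records only whether the observation fell above or below its forecast. Each candidate model bets on this sign, but only when it disagrees with the forecast by more than the attack can explain. The forecast is chosen so that the bets cancel.

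Let $\mathcal F$ be a finite set of at least two functions from contexts to $[-R,R]$, and put
$$\psi(z)=\frac{\gamma}{4R}\operatorname{sgn}(z)\,(|z|-\varepsilon-1/T)_+ .$$

**Algorithm 1 (med-MW).** Set $w_f=1$ for all $f\in\mathcal F$. In each round $t$:

1. For each arm $i$, find $u_{i,t}\in[-R,R]$ with $\sum_fw_f\,\psi(f(x_{i,t})-u_{i,t})=0$.
2. Draw $I_t$ by (1), and set $y_t=\operatorname{sgn}(X_t-u_{I_t,t})$.
3. Multiply each $w_f$ by $1+y_t\,\psi(f(x_{I_t,t})-u_{I_t,t})$.

The root in step 1 exists because the sum is continuous in the forecast, nonnegative at $-R$ and nonpositive at $R$.

### 3.2 Analysis of Regret

**Theorem 1.** *Let Assumption 1 hold, and suppose that some $f^\circ\in\mathcal F$ always satisfies $|f^\circ(x_{i,t})-\mu_{i,t}|\le1/T$. With $W=\frac{2R}{\gamma}\sqrt{K\log|\mathcal F|/T}$, med-MW satisfies*
$$\mathbb E\sum_{t=1}^T(r_t-2\varepsilon)_+\le4+\frac{10R}{\gamma}\sqrt{KT\log|\mathcal F|}.$$

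The theorem does not use linearity. For linear rewards, a $1/T$-net of the parameter ball, with predictions clipped to $[-R,R]$, has $\log|\mathcal F|\le d\log(3BT)$.

**Corollary 1.** *Let the noise be Gaussian and $0<\rho<1/2$. Put $E_T=4+\frac{10R}\gamma\sqrt{dKT\log(3BT)}$.*

*(a) med-MW has $\bar R_T\le2\varepsilon_\rho T+E_T$. If every suboptimal arm in every round has gap at least $\Delta>2\varepsilon_\rho$, then $\bar R_T\le\frac{\Delta}{\Delta-2\varepsilon_\rho}E_T$.*

*(b) If $0<\Delta\le\min\{2\varepsilon_\rho,R\}$, every algorithm has $\bar R_T\ge\big(1-\frac1{\min\{K,d\}}\big)\Delta T$ on some instance whose nonzero gaps all equal $\Delta$.*

Thus sublinear regret with gap $\Delta$ is possible exactly when $\rho<1-\frac1{2\Phi(\Delta/2)}$. This is the same threshold as for two arms without contexts. However, med-MW takes time exponential in $d$.

## 4 Median-based Polynomial Forecasting

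### 4.1 Algorithm Overview

The factor $\sqrt K$ in earlier work comes from the squared loss. If the mean squared forecast error is $\varepsilon^2$, an arm pulled with probability $1/K$ can have error $\sqrt K\varepsilon$. A bound on the $k$th moment of the error would reduce this to $K^{1/k}\varepsilon$. Minimizing the $k$th power of the observed residuals does not give such a bound, because those residuals are dominated by noise and attacks.

For odd $k$, consider instead the sum
$$\sum_t\operatorname{sgn}(X_t-u_t)\,(\langle\theta,x_t\rangle-u_t)^k,$$
where $x_t$ and $u_t$ belong to the pulled arm. By Assumption 1, large errors contribute positively in expectation, in proportion to their $k$th power. Errors below $\varepsilon$ can cancel very little of this. It therefore suffices to keep the sum small. The player does not know $\theta$, but it can keep the sum small for all $\theta$ at once, because $(\langle\theta,x\rangle-u)^k$ is linear in the degree-$k$ monomials of $(x,u)$.

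Let $v(x,u)\in\mathbb R^D$ list these monomials, where $D=\binom{d+k}{k}\le(d+1)^k$. Scale them so that
$$\langle v(x,u),v(x',u')\rangle=(\langle x,x'\rangle+uu')^k.$$
We run forecasters at levels $\ell=0,\dots,H$ of increasing accuracy. Here $H$ is the largest $\ell\ge0$ with $2^{-\ell}\ge\max\{\varepsilon/k,T^{-1/2}\}$, and $H=0$ if there is none. Put
$$\nu_\ell=\gamma2^{-\ell-1},\qquad\varepsilon_\ell=\varepsilon+2^{-\ell},\qquad\lambda=T^{-2k}(1+B^2)^{-k},$$
$$\beta^2=2+2D\log\big(1+T(1+B^2)^k/\lambda\big).$$

Level $\ell$ stores a matrix $\Sigma$, initially $\lambda I$, and a vector $b$, initially $0$. It treats a context $x$ as follows.

- **Forecast.** Let $S(u)=\langle\Sigma^{-1}b,v(x,u)\rangle$. If $S(R)\ge0$, take $u=R$. Otherwise, if $S(-R)\le0$, take $u=-R$. In the remaining case, use bisection to find $u\in(-R,R)$ with $|S(u)|\le1/T$.
- **Weight.** Let $\omega$ be the largest number in $(0,1]$ with $\|\omega v(x,u)\|_{\Sigma^{-1}}\le\nu_\ell/\beta$. The level is *confident* at $x$ if $\omega=1$.
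- **Update with an observation $X$.** Let $y=-1$ if $u=R$, let $y=1$ if $u=-R$, and let $y=\operatorname{sgn}(X-u)$ otherwise. With $\bar v=\omega v(x,u)$, add $\bar v\bar v^\top$ to $\Sigma$ and $y\bar v$ to $b$.

**Algorithm 2 (med-Poly).** In each round $t$:

1. For each arm $i$, find its *depth*: the largest $\ell\in\{-1,\dots,H\}$ such that levels $0,\dots,\ell$ are all confident at $x_{i,t}$.
2. Let $u_{i,t}$ be the forecast of that level, or $0$ if the depth is $-1$.
3. Draw $I_t$ by (1). If it has depth $\ell$, update levels $\ell$ and $\ell+1$, whichever exist, at $x_{I_t,t}$ with $X_t$. Each level uses its own forecast and weight.

A round takes $\mathrm{poly}(D,K,\log(2BT))$ arithmetic operations.

### 4.2 Analysis of Regret

Let $e_t=\mu_{I_t,t}-u_{I_t,t}$. Let $\mathcal D_\ell$ be the set of rounds whose pulled arm has depth $\ell$, and put $n_\ell=|\mathcal D_\ell|$.

**Lemma 1 (Moment bound).** *Under Assumption 1, for odd $k\ge3$ and $0\le\ell\le H$, we have $n_{\ell-1}\le\beta^4/\nu_\ell^2$ and*
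$$\mathbb E\sum_{t\in\mathcal D_\ell}|e_t|^k\le\varepsilon_\ell^k\Big(\frac{3k}{\gamma^2}\,\mathbb E[n_{\ell-1}+n_\ell]+\frac{2\beta}\gamma\Big).$$

**Theorem 2.** *Let Assumption 1 hold and let $k\ge3$ be odd. With $W$ given by (5) below, med-Poly satisfies*
$$\bar R_T\le\Big(\frac{220\,k^3K}{\gamma^2}\Big)^{1/k}2\varepsilon T+\frac{Ck^3R}{\gamma^2}(d+1)^k\sqrt{KT}\log^2(2BT),$$
*where $C$ is a universal constant.*

The linear term does not depend on $d$, $R$ or $B$. It dominates once the horizon is large compared with $d^{2k}KR^2/\varepsilon^2$.

**Corollary 2.** *Let the noise be Gaussian and $\rho\le1/4$.*

*(a) For every fixed $\alpha>0$, a polynomial-time algorithm has $\bar R_T=O(K^\alpha\rho T)+\tilde O\big(R\,\mathrm{poly}(d)\sqrt{KT}\big)$.*

*(b) For every $\delta\in(0,1)$, some $k=O(\delta^{-1}\log(K/\delta))$ gives $\bar R_T\le(1+\delta)\,2\varepsilon_\rho T+\tilde O\big(R\,d^{O(k)}\sqrt{KT}\big)$.*

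*In the misspecified model, (a) holds with $\zeta+\rho$ in place of $\rho$.*

## 5 Computational Lower Bound

### 5.1 Reduction Overview

In the problem $\mathrm{LPN}_N$, an algorithm may request independent pairs $(a,y)$, where $a$ is uniform in $\mathbb F_2^N$ and $y\in\{\pm1\}$. It must distinguish two cases, with success probability $2/3$ in each.

- In the *planted* case, $\mathbb E[y\mid a]=\frac12(-1)^{\langle a,\sigma\rangle}$ for a fixed secret $\sigma$.
- In the *null* case, $y$ is an independent fair sign.

The fastest known algorithm takes time $2^{O(N/\log N)}$ (Blum et al. 2003).

Our reduction splits $\sigma$ into $s=\Theta(\log K)$ short shares, any quarter of which determine it. An arm specifies one parity of each share, and it is good if nearly all of these parities equal $+1$. A reward function of this kind has two accurate approximations. One is a polynomial of low degree in the parities, which is a linear function in moderate dimension. The other involves only products of at least $s/4$ parities, and can be simulated from LPN samples. The attack turns the first into the second.

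### 5.2 Analysis of Running Time

In this section the noise is Gaussian, $R=1$ and $B=d$. We say that an algorithm *achieves loss $r$ in time $\mathcal T$* if, for some horizon $T$, it guarantees $\bar R_T\le rT$ on all instances and its total running time is at most $\mathcal T$. This time includes reading the contexts, so $\mathcal T\ge dKT$.

**Theorem 3.** *There is a constant $c_0>0$ such that the following hold for $d\ge K$.*

*(a) Let $K$ be sufficiently large and $2\le A\le K^{c_0/\log\log K}$. There is $\rho\in[1/K,1/4]$ such that an algorithm achieving loss $A\rho$ in time $\mathcal T$ yields an algorithm for $\mathrm{LPN}_N$ with running time $\mathrm{poly}(\mathcal T)$, where*
$$N\ge c_0\,\frac{\log d\,\log K}{\log A}.$$

*(b) Fix $\rho\in(0,1/4]$, and let $K$ be sufficiently large in terms of $\rho$. The same conclusion holds for an algorithm achieving loss $1/(32\sqrt{\log(1/\rho)})$, with*
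$$N\ge c_0\log d\,\sqrt{\frac{\log K}{\log(1/\rho)}}.$$

The hard instances have i.i.d. contexts, and the attack does not use the history. On the same instances, med-MW reaches loss $5\rho$ at a horizon polynomial in $d$. The obstacle is therefore computational.

**Corollary 3.**

*(a) Suppose that $\mathrm{LPN}_N$ requires time $2^{\Omega(N/\log N)}$. Let $d,K,A$ be as in Theorem 3(a), with $A$ above a universal constant. The least time that suffices to achieve loss $A\rho$ for each $\rho\in[1/K,1/4]$ lies between*
$$d^{\,\Omega\left(\frac{\log K}{\log A\,\log\log d}\right)}\qquad\text{and}\qquad d^{\,O\left(\frac{\log K}{\log A}\right)}.$$

*(b) If $\mathrm{LPN}_N$ cannot be solved in time $2^{O(\sqrt N)}$, no polynomial-time algorithm has $\bar R_T=O(\rho T)+\mathrm{poly}(d,K)\,T^{1-\Omega(1)}$ for all $\rho\le1/4$.*

*(c) If $\mathrm{LPN}_N$ cannot be solved in time $2^{O(N^{2/3})}$, then for every fixed $\rho\in(0,1/4]$, loss $1/(32\sqrt{\log(1/\rho)})$ cannot be achieved in time $\mathrm{poly}(d,K)$.*

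A remark after the proof of Theorem 3 gives the analogous hardness for misspecification without attacks.

## 6 Conclusion

Contexts do not change the statistical threshold for probabilistic unbounded attacks, but they make that threshold expensive to reach. For $d=K$, polynomial time attains amplification $K^\alpha$ for every $\alpha>0$. If the best known LPN algorithm is essentially optimal, polynomial time cannot attain $K^{o(1/\log\log K)}$. We leave open the $\log\log$ gap between these statements, as well as adaptation to an unknown $\rho$.

# Supplementary Materials

## A Technical Lemmas

The first lemma is the inverse gap weighting bound of Foster and Rakhlin (2020), modified to ignore errors below a threshold $\tau$.

**Lemma 2.** *For any forecasts and any $\tau\ge0$, the rule (1) gives*
$$\mathbb E\sum_t(r_t-2\tau)_+\le3WT+\frac K{2W}\,\mathbb E\sum_t(|e_t|-\tau)_+^2,$$
*where $e_t=\mu_{I_t,t}-u_{I_t,t}$.*

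**Proof:** Fix a round and drop the index $t$. Let $i^*$ be a best arm and put $\bar e_i=(|\mu_i-u_i|-\tau)_+$. For every arm $i$,
$$\mu_{i^*}-\mu_i-2\tau\le(\bar e_{i^*}-g_{i^*})+g_i+\bar e_i .$$
The fixed arm with the largest forecast has probability at least $1/K$. Hence $p_i\ge W/(K(W+g_i))$ for all arms. The inequality $z-h\le z^2/(4h)$, valid for $h>0$, gives
$$\bar e_{i^*}-g_{i^*}\le W+\frac{\bar e_{i^*}^2}{4(W+g_{i^*})}\le W+\frac K{4W}\sum_jp_j\bar e_j^2,\qquad\bar e_i\le W+\frac{\bar e_i^2}{4W}.$$
The resulting bound is nonnegative, so it also bounds $(\mu_{i^*}-\mu_i-2\tau)_+$. Average over $i\sim p$, using $\sum_ip_ig_i\le W$ and $K+1\le2K$. Then sum over the rounds. ∎

The second lemma holds for every sequence of observations.

**Lemma 3.** *Fix a level $\ell$ of med-Poly. Let $(x_t,u_t,\omega_t,y_t)$ range over its updates, and put $z_t=\omega_t(\langle\theta,x_t\rangle-u_t)^k$. At most $\beta^4/\nu_\ell^2$ updates have $\omega_t<1$, and*
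$$\sum_ty_tz_t\le\nu_\ell\sum_t|z_t|+\beta T^{-k}.\tag{2}$$

**Proof:** Let $(\Sigma_t,b_t)$ be the state before update $t$, and let $(\Sigma,b)$ be the final state. Put $\bar v_t=\omega_tv(x_t,u_t)$. We have $\|\bar v_t\|^2\le(1+B^2)^k$ and $\|\bar v_t\|_{\Sigma_t^{-1}}\le\nu_\ell/\beta\le1$. Therefore
$$\sum_t\|\bar v_t\|^2_{\Sigma_t^{-1}}\le2\sum_t\log\big(1+\|\bar v_t\|^2_{\Sigma_t^{-1}}\big)=2\log\det(\Sigma/\lambda)\le\beta^2-2.\tag{3}$$
An update with $\omega_t<1$ contributes exactly $\nu_\ell^2/\beta^2$ to the left side. This proves the first claim.

In all three cases of the forecast rule, $y_tS(u_t)\le1/T$. Since $\Sigma_t+\bar v_t\bar v_t^\top\succeq\Sigma_t$,
$$\|b_t+y_t\bar v_t\|^2_{(\Sigma_t+\bar v_t\bar v_t^\top)^{-1}}\le\|b_t+y_t\bar v_t\|^2_{\Sigma_t^{-1}}\le\|b_t\|^2_{\Sigma_t^{-1}}+\frac2T+\|\bar v_t\|^2_{\Sigma_t^{-1}}.$$
Summing and using (3) gives $\|b\|_{\Sigma^{-1}}\le\beta$.

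Let $\vartheta=v(\theta,-1)$, so that $z_t=\langle\vartheta,\bar v_t\rangle$. By Cauchy–Schwarz,
$$\sum_ty_tz_t=\langle\vartheta,b\rangle\le\beta\|\vartheta\|_\Sigma,\qquad|z_t|\le\|\vartheta\|_{\Sigma_t}\|\bar v_t\|_{\Sigma_t^{-1}}\le\frac{\nu_\ell}\beta\|\vartheta\|_\Sigma .$$
The second inequality yields
$$\|\vartheta\|_\Sigma^2=\lambda\|\vartheta\|^2+\sum_tz_t^2\le T^{-2k}+\frac{\nu_\ell}\beta\|\vartheta\|_\Sigma\sum_t|z_t|.$$
Hence $\|\vartheta\|_\Sigma\le T^{-k}+\frac{\nu_\ell}\beta\sum_t|z_t|$. Substituting this in the first inequality proves (2). ∎

**Proof of Lemma 1:** Level $\ell$ is updated exactly in the rounds of $\mathcal D_{\ell-1}$, where $\omega_t<1$, and in those of $\mathcal D_\ell$, where $\omega_t=1$. The bound on $n_{\ell-1}$ is therefore the first claim of Lemma 3.

Call an update *large* if $|\langle\theta,x_t\rangle-u_t|\ge\varepsilon_\ell$, and *small* otherwise. Whether an update occurs, its type and the value $z_t$ are all determined by $\mathcal H_t$. Since $k$ is odd, $z_t$ has the sign of $\langle\theta,x_t\rangle-u_t$. Assumption 1 gives
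$$\mathbb E[y_tz_t\mid\mathcal H_t]\ge\begin{cases}2\nu_\ell|z_t|&\text{for a large update},\\-\min\{1,\varepsilon/\gamma\}\,|z_t|&\text{for a small update}.\end{cases}$$
These bounds also hold when $u_t=\pm R$, because then $y_tz_t=|z_t|$.

By the definition of $H$, either $\varepsilon\le k2^{-\ell}$ or $\ell=0$. In both cases,
$$\min\{1,\varepsilon/\gamma\}\le k2^{-\ell}/\gamma=2k\nu_\ell/\gamma^2.$$
Let $Z_1$ and $Z_0$ be the expected sums of $|z_t|$ over large and small updates. Taking expectations in (2) and dividing by $\nu_\ell$,
$$2Z_1-\frac{2k}{\gamma^2}Z_0\le Z_1+Z_0+\frac{\beta T^{-k}}{\nu_\ell}.$$
Since $2+2k/\gamma^2\le3k/\gamma^2$, this gives
$$Z_1+Z_0\le\frac{3k}{\gamma^2}Z_0+\frac{\beta T^{-k}}{\nu_\ell}.\tag{4}$$

We have $Z_0\le\varepsilon_\ell^k\,\mathbb E[n_{\ell-1}+n_\ell]$. Also $T\ge4^\ell$, so $T^{-k}/\nu_\ell\le\frac2\gamma2^{-k\ell}\le\frac2\gamma\varepsilon_\ell^k$. Finally, $|z_t|=|e_t|^k$ for $t\in\mathcal D_\ell$. The lemma follows from (4). ∎

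## B Proof of Theorem 1

The weights stay positive because $|\psi|\le1/2$ on $[-2R,2R]$. By step 1, their sum never changes. Put $h_t=f^\circ(x_{I_t,t})-u_{I_t,t}$ and $\psi_t=\psi(h_t)$. Since $\log(1+z)\ge z-z^2$ for $|z|\le1/2$, the final weight of $f^\circ$ satisfies
$$\sum_t(y_t\psi_t-\psi_t^2)\le\log w_{f^\circ}\le\log|\mathcal F|.$$

Suppose $\psi_t\ne0$. Then $e_t$ has the sign of $h_t$, and
$$|e_t|-\varepsilon\ge|h_t|-\varepsilon-1/T\in(0,2R].$$
As $\min\{z,1\}\ge z/(2R)$ on $[0,2R]$, Assumption 1 gives $\mathbb E[y_t\psi_t\mid\mathcal H_t]\ge2\psi_t^2$. It follows that $\mathbb E\sum_t\psi_t^2\le\log|\mathcal F|$.

With $\tau=\varepsilon+2/T$, we have $(|e_t|-\tau)_+\le4R|\psi_t|/\gamma$. Lemma 2 now gives
$$\mathbb E\sum_t(r_t-2\varepsilon)_+\le4+3WT+\frac{8KR^2\log|\mathcal F|}{W\gamma^2}.$$
Substituting $W$ completes the proof. ∎

## C Proof of Corollary 1

Part (a) follows from Theorem 1. For its second statement, note that $r\le\frac\Delta{\Delta-2\varepsilon_\rho}(r-2\varepsilon_\rho)_+$ whenever $r=0$ or $r\ge\Delta$.

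Part (b) is the classical indistinguishability argument. Let $n=\min\{K,d\}$. Use the first $n$ standard basis vectors as contexts in every round, with repetitions if $K>n$. Let $\theta$ be $\Delta$ times one of these vectors, chosen uniformly.

The function $(1-\rho)\max\{\varphi(z),\varphi(z-\Delta)\}$ has integral $2(1-\rho)\Phi(\Delta/2)\le1$. Choose a probability density above it. The adversary can give every observation this density, whether the pulled arm has mean $0$ or $\Delta$. The observations are then independent of $\theta$, so each round has expected regret $(1-1/n)\Delta$. ∎

## D Proof of Theorem 2

If $\beta>T$, the trivial bound $\bar R_T\le2RT\le2R\beta^2$ suffices, since $\beta^2=O(Dk\log(2BT))$. Assume $\beta\le T$, and set
$$\tau=\Big(\frac{4k^3K}{\gamma^2}\Big)^{1/k}\varepsilon_H,\qquad Q=\frac{120k^3\beta^4(R^2+\log T)}{\gamma^4},\qquad W=\frac\tau k+\sqrt{\frac{KQ}T}.\tag{5}$$
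We bound the last sum in Lemma 2 one depth at a time.

**Depth $H$.** We have $(|e|-\tau)_+^2\le\tau^{2-k}|e|^k$ and $n_{H-1}+n_H\le T$. By Lemma 1,
$$\mathbb E\sum_{t\in\mathcal D_H}(|e_t|-\tau)_+^2\le\tau^{2-k}\varepsilon_H^k\,\frac{4kT}{\gamma^2}=\frac{\tau^2T}{k^2K}.$$

**Depths $0\le\ell<H$.** Here $\varepsilon_\ell\le(k+1)2^{-\ell}$. Lemma 1 gives $n_\ell\le16\cdot4^\ell\beta^4/\gamma^2$ and $n_{\ell-1}\le4\cdot4^\ell\beta^4/\gamma^2$. Using $e^2\le\varepsilon_\ell^2(1+|e/\varepsilon_\ell|^k)$ and the moment bound,
$$\mathbb E\sum_{t\in\mathcal D_\ell}e_t^2\le(k+1)^2(16+60k+2)\frac{\beta^4}{\gamma^4}\le\frac{120k^3\beta^4}{\gamma^4}.$$

**Depth $-1$.** There are at most $4\beta^4/\gamma^2$ such rounds, and each has $|e_t|\le R$.

Since $H\le\log T$, the depths below $H$ contribute at most $Q$ in total. Lemma 2 gives
$$\bar R_T\le2\tau T+3WT+\frac{\tau^2T}{2k^2W}+\frac{KQ}{2W}\le2\Big(1+\frac2k\Big)\tau T+4\sqrt{KQT}.$$

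By the definition of $H$, $\varepsilon_H\le(1+2/k)\varepsilon+2T^{-1/2}$. Since $(1+2/k)^2\le e^{4/k}$ and $4e^4<220$, the part proportional to $\varepsilon$ is at most the first term of the theorem. The part proportional to $T^{-1/2}$ contributes $O(\sqrt{KT}/\gamma)$. This contribution and $4\sqrt{KQT}$ are both bounded by the second term. ∎

## E Proof of Corollary 2

For $\rho\le1/4$, the constant $\gamma$ is bounded below and $\varepsilon_\rho\le2\rho$. In the misspecified model, $\varepsilon=O(\zeta+\rho)$.

For (a), take an odd $k\ge\max\{3,1/\alpha\}$ in Theorem 2. For (b), take $k$ to be an odd integer near a sufficiently large constant multiple of $\delta^{-1}\log(K/\delta)$. Then $(220k^3K/\gamma^2)^{1/k}\le1+\delta$. ∎

## F Proof of Theorem 3

Let $s=4\lfloor\frac18\log_2K\rfloor$, so that $2^s\le\sqrt K$. For $\rho\le1/4$, put $L=2\sqrt{\log(1/\rho)}$. Both parts use one reduction, with the following ingredients:

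- a function $f:\{\pm1\}^s\to[0,1]$ with $f(1,\dots,1)=1$, supported on a set $V$ of size $M$;
- a polynomial $P$ of degree at most $j$, where $1\le j\le s$, with $|P-f|\le\delta$ on $\{\pm1\}^s$;
- a scale $c>0$.

Put $m=\lfloor(\log_2d)/(2j)\rfloor$ and $N=ms/4$. We require
$$c\le\frac1{4LM},\qquad c\delta\le\frac\rho4,\qquad\delta\le\frac1{20},\qquad e^{-s/8}\le\min\Big\{\frac\rho2,\frac1{8M}\Big\},\qquad2^m\ge s\ge4.\tag{6}$$
Steps 1–4 show that, under (6), an algorithm achieving loss $c/4$ solves $\mathrm{LPN}_N$. Step 5 supplies the ingredients.

**Step 1: the linear instance.** Identify $\mathbb F_2^m$ with the field $\mathbb F_{2^m}$. View $\sigma\in\mathbb F_2^N$ as a polynomial of degree less than $s/4$ over this field. Its values at $s$ fixed distinct points are $G_1\sigma,\dots,G_s\sigma$, for known matrices $G_i\in\mathbb F_2^{m\times N}$.

Any $s/4$ of these values determine $\sigma$. By transposition, for every $U\subseteq[s]$ with $|U|\ge s/4$, the linear map
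$$(a_i)_{i\in U}\mapsto\sum_{i\in U}G_i^\top a_i\tag{7}$$
from $(\mathbb F_2^m)^U$ to $\mathbb F_2^N$ is surjective.

Every arm in every round receives an independent uniform label $\mathbf a=(a_1,\dots,a_s)\in(\mathbb F_2^m)^s$. Its hidden string $w=w(\mathbf a)$ has entries $w_i=(-1)^{\langle a_i,G_i\sigma\rangle}$. Its mean reward is $cP(w)$.

To see that this reward is linear, index coordinates by pairs $(J,\mathbf h)$, where $J\subseteq[s]$ has size $j$ and $\mathbf h\in(\mathbb F_2^m)^J$. There are $\binom sj2^{mj}\le\sqrt K\sqrt d\le d$ such pairs, and we pad with zeros. The context $x(\mathbf a)$ equals $\binom sj^{-1/2}$ at each coordinate $(J,\mathbf a_J)$ and is zero elsewhere. It is a unit vector that does not depend on $\sigma$.

Each coefficient of the multilinear form of $P$ is at most $\max|P|\le2$ in absolute value. Assign each monomial to a set $J$ containing its variables. This gives $P=\sum_JP_J(w_J)$ with $|P_J|\le2^{j+1}$. Since $w_J$ depends only on $\mathbf a_J$, we may define
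$$\theta_{(J,\mathbf h)}=c\binom sj^{1/2}P_J(w_J(\mathbf h)).$$
Then $\langle\theta,x(\mathbf a)\rangle=cP(w)$. Since $c\le1/2$ and $m\ge2$, this value lies in $[-1,1]$ and $\|\theta\|^2\le d\binom sj4^j\le d^2$.

**Step 2: a noisy test of the hidden string.** For each arm, take a fresh LPN sample $(a,y_0)$. Independently draw a uniform $v\in V$ and a uniform subset $U\subseteq[s]$.

- If $|U|\ge s/4$, draw $(a_i)_{i\in U}$ uniformly from the preimage of $a$ under (7), and draw the other $a_i$ uniformly. Set $y=y_0\prod_{i\in U}v_i$.
- If $|U|<s/4$, draw $\mathbf a$ uniformly and let $y$ be a fair sign.

The label $\mathbf a$ is uniform and independent of $(U,v)$. In the null case, $y$ is a fair sign independent of $\mathbf a$.

In the planted case, $(-1)^{\langle a,\sigma\rangle}=\prod_{i\in U}w_i$ whenever $|U|\ge s/4$. The average of $\prod_{i\in U}w_iv_i$ over all $U$ is $\mathbf 1\{w=v\}$. Hoeffding's inequality gives $\mathbb P(|U|<s/4)\le e^{-s/8}$. Hence
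$$\mathbb E[y\mid\mathbf a,v]=\tfrac12\big(\mathbf 1\{w=v\}+\kappa(w,v)\big),\qquad|\kappa(w,v)|\le e^{-s/8}.\tag{8}$$

**Step 3: simulating attacked Gaussian rewards.** Let $h$ be Huber's function, with $h(z)=z^2/2$ on $[0,L]$ and $h(z)=Lz-L^2/2$ for $z>L$. Define the probability density
$$q(z)=\frac1{Z\sqrt{2\pi}}\exp\big(-h((|z|-\rho/4)_+)\big),$$
and let $q_\mu=q(\cdot-\mu)$. The normalizing constant satisfies
$$Z\le1+\frac{\rho}{2\sqrt{2\pi}}+\frac{2\varphi(L)}L\le1+\frac\rho2.$$
Since $h$ is increasing and $h(z)\le z^2/2$,
$$q_\mu\ge(1-\rho/2)\,\varphi(\cdot-\mu')\qquad\text{whenever }|\mu-\mu'|\le\rho/4.\tag{9}$$
Also $\log q$ is $L$-Lipschitz. For $0\le\mu\le c$, condition (6) therefore gives
$$|q_\mu-q|\le(e^{Lc}-1)\,q\le\frac q{2M}.\tag{10}$$

Given $(y,v)$, draw the arm's observation from
$$q+2My\,(q_{cf(v)}-q).$$
By (10), this is a probability density bounded by $2q$. It can be sampled by rejection to any required precision in polynomial time, without knowing $\sigma$.

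In the planted case, (8) shows that the density of the observation given $\mathbf a$ is
$$\pi_{\mathbf a}=q_{cf(w)}+\sum_{v\in V}\kappa(w,v)\,(q_{cf(v)}-q).$$
This includes the case $w\notin V$, where $f(w)=0$. By (10), the sum is at most $e^{-s/8}q/2\le e^{-s/8}q_{cf(w)}$ in absolute value. Conditions (6) and (9) now give
$$\pi_{\mathbf a}\ge(1-\rho/2)^2\,\varphi(\cdot-cP(w))\ge(1-\rho)\,\varphi(\cdot-cP(w)).$$
So $\pi_{\mathbf a}$ is exactly the law of an attacked $\mathcal N(cP(w),1)$ reward. When the adversary attacks, it reports a draw from the density $\big(\pi_{\mathbf a}-(1-\rho)\varphi(\cdot-cP(w))\big)/\rho$.

**Step 4: the distinguisher.** Run the bandit algorithm for $T$ rounds. In each round, generate $K$ arms independently by Steps 2 and 3, show their contexts, and reveal the observation of the pulled arm. If the algorithm exceeds its time bound, pull arm 1 from then on. Output the sign $y$ of the arm pulled in a uniformly random round.

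Given the current labels and the past, the choice of arm is independent of the current signs $y$. In the null case, the output therefore has mean zero.

In the planted case, the interaction is a valid instance of the model, for every $\sigma$. The entries of $w$ are independent, and each is either uniform or identically $1$. So each arm has $w=(1,\dots,1)$ with probability at least $2^{-s}$, and a round contains such an arm with probability at least $1-1/e$.

If $\bar R_T\le cT/4$, the expected average of $f(w)$ over the pulled arms is at least
$$1-\frac1e-2\delta-\frac14>\frac14.$$
By (6) and (8),
$$\mathbb E[y\mid\mathbf a]\ge\frac1{2M}\Big(\mathbf 1\{w\in V\}-\frac18\Big)\ge\frac1{2M}\Big(f(w)-\frac18\Big).$$
The output thus has mean at least $1/(16M)$. Averaging $O(M^2)$ independent runs distinguishes the two cases. Since $M\le K$ and $\mathcal T\ge dKT$, the total time is $\mathrm{poly}(\mathcal T)$.

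**Step 5: choice of ingredients.** For part (a), take
$$\rho=2e^{-s/8},\qquad c=4A\rho,\qquad\delta=\frac1{16A},\qquad j=\lceil100\log(16A)\rceil.$$
Let $n(w)$ be the number of entries of $w$ equal to $-1$. Put
$$P(w)=\Big(1-\frac{n(w)}s\Big)^j,\qquad V=\{w:n(w)\le s/100\},\qquad f=P\,\mathbf 1_V.$$
Outside $V$ we have $0\le P\le e^{-j/100}\le\delta$. The binary entropy of $1/100$ is less than $1/16$ in natural units, so $M\le e^{s/16}$.

Now let $K$ be large. We have $L\le\sqrt s$ and $A=e^{o(s)}$, so
$$4LMc\le32A\sqrt s\,e^{-s/16}\le1,\qquad8Me^{-s/8}\le1.$$
Also $c\delta=\rho/4$, $\delta\le1/32$ and $\rho\in[1/K,1/4]$. Finally, $j=O(\log A)=O(c_0\log K/\log\log K)$. For small enough $c_0$, this gives $j\le s$ and $2^m\ge s$. Thus (6) holds. The loss $c/4$ equals $A\rho$, and $N=\Theta(\log d\log K/\log A)$.

For part (b), let $f$ be the indicator of $(1,\dots,1)$, so that $M=1$. Take $c=1/(4L)$ and $\delta=\rho/5$. We use the following result of Buhrman et al. (1999): for $2^{-s}\le\delta\le1/3$, the AND of $s$ bits is approximated at every point of the cube, to within $\delta$, by a real polynomial of degree $O(\sqrt{s\log(1/\delta)})$.

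Let $P$ be such a polynomial, with $j=\Theta(\sqrt{s\log(1/\rho)})$. For fixed $\rho$ and large $K$, we have $j\le s$ and (6) holds. The loss $c/4$ equals $1/(32\sqrt{\log(1/\rho)})$, and $N=\Theta\big(\log d\sqrt{\log K/\log(1/\rho)}\big)$. ∎

**Remark (Misspecification without attacks).** Fix $\zeta\in(0,1/20]$. Use the function $f$ of part (b) with $\delta=\zeta$ and $c=1/2$. Omit Step 3 and reveal $y$ itself as the reward. By (8), for large $K$ its mean is within $\zeta$ of the linear function $cP(w)$. Step 4 is unchanged. Hence loss $1/8$ under any fixed misspecification $\zeta$ already solves $\mathrm{LPN}_N$ with $N=\Omega\big(\log d\sqrt{\log K/\log(1/\zeta)}\big)$.

## G Proof of Corollary 3

The distinguisher works for every secret. It therefore also solves LPN in all smaller dimensions, by padding the secret with zeros and the samples with random bits.

(a) The lower bound follows from Theorem 3(a), because $\log N=O(\log\log d)$. For the upper bound, use med-Poly with the smallest odd $k\ge\max\{3,2\log K/\log A\}$. The first term in Theorem 2 is $O(\sqrt A\rho T)$, which is at most $A\rho T/2$ for large $A$. Since $\rho\ge1/K\ge1/d$, the second term is at most $\rho T$ at some horizon $T=d^{O(k)}$. The total running time is $d^{O(k)}$.

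(b) Take $d=K$. For every $\rho\ge1/K$, such an algorithm achieves loss $O(\rho)$ in time $\mathrm{poly}(d)$. Theorem 3(a) then solves $\mathrm{LPN}_N$ with $N=\Omega(\log^2d)$ in time $\mathrm{poly}(d)=2^{O(\sqrt N)}$.

(c) Take $d=K$ in Theorem 3(b). Then $N=\Omega(\log^{3/2}d)$, and $\mathrm{poly}(d)=2^{O(N^{2/3})}$. ∎
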